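\documentclass[11pt]{article}

\title{Optimal Sample Complexity for Correlation Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{times}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}
\hypersetup{colorlinks=true,citecolor=blue,linkcolor=red}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
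\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dis}{\mathrm{dis}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\den}{\mathrm{den}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Ind}{\boldsymbol{1}}

\begin{document}
\maketitle

\begin{abstract}
Correlation clustering groups items by their pairwise similarities without fixing the number of groups. We ask how many vertices of an $n$-vertex instance must be inspected to estimate its optimal cost within $\epsilon n^2$. We show that the answer is $\Theta(1/\epsilon^2)$, the same as for Max-Cut, although the number of clusters is unbounded.
For the best single cluster of $\rho n$ vertices in an $r$-uniform hypergraph, we show that $O_r(\rho^{2r-1}\log^2(1/\rho)/\epsilon^2)$ vertices give error $\epsilon n^r$. This is optimal up to the factor $\log^2(1/\rho)$ and yields a fully tolerant tester for large independent sets.
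Both results follow from a bound on the Rademacher complexity of maxima of linear functions that loses no logarithm of the sample size.
\end{abstract}

\section{Introduction}

In correlation clustering, a model due to Bansal, Blum and Chawla \cite{bbc04}, every pair of items comes with evidence that the two are similar or dissimilar. A partition pays for the similar pairs that it separates and for the dissimilar pairs that it keeps together. The number of clusters is chosen by the optimizer, so the optimal cost measures how well the data can be explained by any clustering at all.

Comparing all pairs of a large data set is often too expensive. The natural remedy is to draw $q$ items at random and solve the instance that they induce. But a clustering of the sample has a free label for every item, so it can overfit, and the sample can look more clusterable than the data. The \emph{vertex sample complexity} is the number of items needed to estimate the optimal cost within $\epsilon n^2$.

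For problems with a fixed number of labels this quantity is now understood. Goldreich, Goldwasser and Ron \cite{ggr98} showed that it is polynomial in $1/\epsilon$ for Max-Cut. The bound was lowered to $\tilde O(1/\epsilon^4)$ in \cite{afkk03} and to $O(1/\epsilon^4)$ in \cite{rv07}. Very recently, Bender and Krauthgamer \cite{bk26} determined the optimal order for Max-Cut, and Bei and Wu \cite{bw26} proved that $O(1/\epsilon^2)$ variables suffice for every dense constraint satisfaction problem (CSP) of fixed arity over a fixed alphabet.

Correlation clustering has no fixed alphabet. Up to error $\epsilon n^2$ it is a CSP with $k=O(1/\epsilon)$ labels \cite{bbc04,bgk13}, but every bound for general CSPs has to grow with $k$. Indeed, with independent random payoffs the normalized optimum tends to zero as $n$ grows, while a greedy labeling of $q\ge\log k$ variables earns order $\sqrt{\log k/q}$. This leaves the question of whether the freedom to choose the number of clusters costs additional samples. We show that it does not.

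\subsection{Our Contributions}

Our first result determines the sample complexity up to a constant factor.

\begin{theorem}[Informal]
\label{thm:informal_cc}
For weights in $[0,1]$, the optimal correlation clustering cost can be estimated within $\epsilon n^2$ from the instance induced by $O(1/\epsilon^2)$ random vertices. Every algorithm must inspect $\Omega(1/\epsilon^2)$ vertices.
\end{theorem}

The estimator is the rescaled optimum of the sample. It reads $O(1/\epsilon^4)$ pairs, which is optimal among non-adaptive algorithms, and one noisy observation of each pair is enough. Our results concern samples and queries, and we make no claim about running time.

Theorem~\ref{thm:informal_cc} holds because small clusters overfit much less than large ones. Our second result quantifies this for a single cluster of a given size.

\begin{theorem}[Informal]
\label{thm:informal_dense}
Let $\rho\le 1/2$ and $\epsilon\le\rho^r$. In an $r$-uniform hypergraph, the largest and the smallest number of edges spanned by $\lceil\rho n\rceil$ vertices can be estimated within $\epsilon n^r$ from
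\[
O_r\left(\frac{\rho^{2r-1}}{\epsilon^2}\log^2\frac1\rho\right)
\]
random vertices. For $\epsilon\le\rho^r/(4\cdot r!)$, already testing for an independent set of size $\rho n$ requires $\Omega_r(\rho^{2r-1}/\epsilon^2)$ vertices.
\end{theorem}

The smallest number of spanned edges is the distance to having an independent set of size $\rho n$, so this is a fully tolerant tester. For graphs, Blais and Seth \cite{bs23} distinguish distance $0$ from distance $\epsilon n^2$ with $O(\rho^3\log^3(1/\epsilon)/\epsilon^2)$ vertices. Seth \cite{seth25} obtains $\tilde O(\rho^3/\epsilon^2)$ when the two distances differ by a factor of order $\log^4(1/\epsilon)$. Theorem~\ref{thm:informal_dense} needs no multiplicative gap, and it improves the logarithmic factor even in the non-tolerant case. For hypergraphs, Grigorescu, Nasa and Seth \cite{gns26} study the non-tolerant problem and describe its optimal sample complexity as open. For every fixed $r$ we determine it up to $\log^2(1/\rho)$. We do not know whether that last factor is needed.

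\subsection{Our Techniques}

We compare a sample with a sample twice as large. By the minimax theorem, the difference between their optima is controlled by the Rademacher complexity of the functions that send a vertex to its affinity with the cluster that it likes best. Such a function is a maximum of linear functions. This reduction is elementary. Duality already appears in \cite{afkk03}, and our use of it is closest to the comparison of support functions by Choi and Wolfe \cite{cw14} and Choi \cite{choi17} for bipartite co-clustering.

The difficulty is to bound the complexity of the maximum. There are at most $k$ clusters of relative size about $1/k$, and their affinities are of order $1/k$. Vector contraction \cite{maurer16} loses a factor $k$, so its bounds cannot be summed over cluster sizes. The $\ell_\infty$ contraction inequality of Foster and Rakhlin \cite{fr19} loses only $\sqrt k$, but also a power of the logarithm of the sample size. It would give Theorem~\ref{thm:informal_cc} up to logarithmic factors. Our main technical result, Theorem~\ref{thm:max}, has the factor $\sqrt k$ and no such logarithm. It also improves when the maximum differs from a baseline on few coordinates, which is what Theorem~\ref{thm:informal_dense} needs.

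To prove it, we reveal the linear functions at finer and finer scales. Ordinary chaining would pay for every coordinate at every scale. Instead, each coordinate holds a guess for its maximizing label. It switches to a random plausible label only when the guess is visibly wrong, which typically happens $O(\log k)$ times however many scales there are. The maximum is then a sum of a few linear increments, and each increment is about as small as the scale at which it is chosen. A regret bound controls these increments at all scales together.

This requires estimates whose information costs and whose errors are both summable over the scales. We use a spectral estimate that, at any given coordinate, is too noisy at only a bounded number of scales. At those scales we repair it with multiplicative weights, under one potential shared by all scales.

Several ingredients are known. Selection bias is bounded by mutual information in \cite{rz16,xr17}, and across scales in \cite{aav18}. Quadratic offsets come from \cite{lrs15}, the passage from regret bounds to martingale bounds from \cite{rs17}, and the description of a linear function by a few online updates from \cite{zhang02,hr10}.

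\subsection{More Related Work}

Subsampling of CSPs with growing alphabets or arity is studied in \cite{bhhs11,bcc26}. He \cite{he26} proves that estimating Max-Cut takes $\Omega(1/\epsilon^4)$ non-adaptive queries. Bonchi, Garc\'ia-Soriano and Kutzkov \cite{bgk13} give local algorithms and testers for correlation clustering. Producing a nearly optimal clustering of all the vertices is a different task, which needs $\Omega(n/\epsilon^2)$ queries \cite{ghp26}. Testing for large independent sets begins with \cite{ggr98}, and the lower bound $\tilde\Omega(\rho^3/\epsilon^2)$ for graphs is from \cite{fls04}.

\subsection{Outline}

Section~\ref{sec:prel} fixes notation and proves two lemmas on random subsets. Section~\ref{sec:max} proves the bound for maxima. We apply it to correlation clustering in Section~\ref{sec:cc} and to a single cluster in Section~\ref{sec:dense}. Standard facts are listed in Appendix~\ref{sec:more_prel}, and the lower bounds are proved in Appendix~\ref{sec:omitted}.

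\section{Preliminaries}
\label{sec:prel}

Throughout, $V$ is a set of $n$ vertices and logarithms are natural. The letter $C$ denotes an absolute constant and $C_r$ a constant depending only on $r$. Both may change from line to line. For a finite set $S$, we write $\E_S f$ for the average of $f$ over $S$.

\begin{definition}[Correlation clustering]
An instance $G$ gives each pair of distinct vertices two weights $w^+_{uv},w^-_{uv}\in[0,1]$. The cost $\dis(\cC,G)$ of a partition $\cC$ is the sum of $w^+_{uv}$ over pairs in different parts plus the sum of $w^-_{uv}$ over pairs in the same part. For $S\subseteq V$ with $|S|\ge2$, let $G[S]$ be the induced instance and put
\[
\opt(S)=\binom{|S|}{2}^{-1}\min_{\cC}\dis(\cC,G[S]).
\]
\end{definition}

An unweighted complete graph is an instance in which every $(w^+_{uv},w^-_{uv})$ is $(1,0)$, a positive edge, or $(0,1)$, a negative edge.

\begin{definition}[Rademacher complexity]
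For a bounded set $\cF\subseteq\R^N$ and uniform $\sigma\in\{\pm1\}^N$, let
$\Rad(\cF)=\E\sup_{f\in\cF}\sum_{i=1}^N\sigma_if(i)$.
\end{definition}

\begin{lemma}[Symmetrization]
\label{lm:sym}
Let $U$ be finite, let $\cF\subseteq\R^U$ be bounded, and let $S$ be a uniformly random $m$-subset of $U$. Then
$\E\sup_{f\in\cF}(\E_Sf-\E_Uf)\le 2\Rad(\cF)/m$.
\end{lemma}

\begin{proof}
Let $S'$ be an independent copy of $S$. By Jensen's inequality, the left side is at most $\E\sup_f(\E_Sf-\E_{S'}f)$. Match $S\setminus S'$ with $S'\setminus S$ by a uniformly random bijection. Condition on $S\cap S'$ and on the unordered pairs $\{u_t,u_t'\}$ of the matching. Which member of each pair lies in $S$ is then decided by independent fair signs. The conditional expectation is therefore
$\frac1m\E\sup_f\sum_t\sigma_t(f(u_t)-f(u'_t))$, which is at most $2\Rad(\cF)/m$ by Fact~\ref{ft:rad}.
\end{proof}

\begin{lemma}[Doubling]
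\label{lm:doubling}
Let $\varphi$ be a real function on subsets of $V$, let $1\le q\le n$ and $\beta\ge0$. Suppose that $\E\varphi(S)\le\varphi(U)+\beta/\sqrt m$ whenever $U\subseteq V$ and $S$ is a uniformly random $m$-subset of $U$ with $m\ge\max\{q,|U|/2\}$. Then a uniformly random $q$-subset $Q$ of $V$ satisfies $\E\varphi(Q)\le\varphi(V)+4\beta/\sqrt q$.
\end{lemma}

\begin{proof}
Let $S_t$ consist of the first $\min\{2^tq,n\}$ vertices in a random order. Apply the hypothesis to $S_t$ given $S_{t+1}$, for each $t$ with $2^tq<n$, and use $\sum_{t\ge0}2^{-t/2}<4$.
\end{proof}

\section{Maxima of Linear Functions}
\label{sec:max}

Fix a finite set $\Omega$, a distribution $\pi$ of full support on $\Omega$, functions $a_1,\dots,a_N:\Omega\to[-1,1]$, and a number $D\ge2$. Let $\cP$ be the set of distributions $p$ on $\Omega$ with $p\le D\pi$ pointwise. Every $p\in\cP$ has $\KL(p\|\pi)\le\log D$. For any distribution $p$ define $h_p\in[-1,1]^N$ by
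\[
h_p(i)=\sum_{\omega\in\Omega}a_i(\omega)p(\omega).
\]
This section proves the following bound. Maxima of vectors are taken coordinatewise.

\begin{theorem}
\label{thm:max}
Let $k\ge2$ and $0<\nu\le1$. Let $\cF$ consist of those vectors
\[
\max_{c\in[k]}h_{p_c}-h_{p_1},\qquad p_1,\dots,p_k\in\cP,
\]
that have at most $\nu N$ nonzero coordinates. Then
\[
\Rad(\cF)\le C\sqrt{k\nu N}\cdot\log(kD/\nu)\cdot\log^{3/2}k .
\]
\end{theorem}

We use the scales $\tau_j=4^{-j}$ for $j=1,\dots,J$, and put $\tau_0=1$. No constant below depends on $J$, and in the end we let $J\to\infty$. We write $Z_{\le j}=(Z_1,\dots,Z_j)$ and
\[
\xi(t)=t^2\cdot\Ind_{|t|>1}.
\]
The algorithms in this section are devices of the proof, and the estimator does not run them.

\subsection{Sketch Guarantee}

We first describe one vector $h_p$ at all scales.

\begin{lemma}
\label{lm:sketch}
For every $\Gamma\ge D$ there is a randomized map from $p\in\cP$ to messages $Z_1,\dots,Z_J$, and there are estimates $g_j\in\R^N$ determined by $Z_{\le j}$, with the following properties.
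\begin{enumerate}
\item[(a)] For every $p\in\cP$,
\[
\E\sum_{j=1}^J\sum_{i=1}^N\xi\left(\frac{g_j(i)-h_p(i)}{\tau_j}\right)\le \frac{CN}{\Gamma}.
\]
\item[(b)] For every random $p\in\cP$, we have $\sum_{j=1}^J\tau_j^2\, I(p;Z_{\le j})\le C\log^2\Gamma$.
\end{enumerate}
\end{lemma}

Take a singular value decomposition $a_i(\omega)=\sum_\ell\lambda_\ell\psi_\ell(i)\phi_\ell(\omega)$. Here $\lambda_\ell>0$, the $\psi_\ell$ are orthonormal for the uniform distribution on $[N]$, and the $\phi_\ell$ are orthonormal in $L^2(\pi)$. Put $x_\ell=\sum_\omega\phi_\ell(\omega)p(\omega)$, so that $h_p=\sum_\ell\lambda_\ell x_\ell\psi_\ell$. Since $\|a_i\|_{L^2(\pi)}\le1$ and $\|p/\pi\|^2_{L^2(\pi)}\le D$,
\begin{align}
\label{eq:svd}
\sum_\ell\lambda_\ell^2\psi_\ell(i)^2\le1\ \text{ for all }i,\qquad
\sum_\ell\lambda_\ell^2\le1,\qquad
\sum_\ell x_\ell^2\le D.
\end{align}

\begin{definition}[Noisy]
Let $v_{ij}=\Gamma^2\tau_j^2\sum_{\ell:\lambda_\ell\ge\tau_j/\Gamma}\psi_\ell(i)^2$. Coordinate $i$ is \emph{noisy} at scale $j$ if $v_{ij}>\Gamma^{-5}$. Let $\cN_j$ be the set of these coordinates.
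\end{definition}

The sets $\cN_j$ do not depend on $p$. Summing a geometric series and using \eqref{eq:svd} gives
\begin{align}
\label{eq:budget}
\sum_jv_{ij}=\Gamma^2\sum_\ell\psi_\ell(i)^2\sum_{j:\tau_j\le\Gamma\lambda_\ell}\tau_j^2\le2\Gamma^4 .
\end{align}
In particular, each coordinate is noisy at no more than $2\Gamma^9$ scales.

\begin{algorithm}[ht]
\caption{$\mathrm{Sketch}(p,\Gamma)$}
\label{alg:sketch}
\begin{algorithmic}[1]
\STATE $\hat p\leftarrow\pi$
\FOR{$j=1,\dots,J$}
\STATE For each $\ell$ with $\lambda_\ell\ge\tau_j/\Gamma$, send $Y_{j\ell}=\lambda_\ell x_\ell+\Gamma\tau_j^2\zeta_{j\ell}$, with a fresh standard Gaussian $\zeta_{j\ell}$
\STATE Let $d_i$ stand for $(h_p(i)-h_{\hat p}(i))/\tau_j$, evaluated at the current $\hat p$
\WHILE{$\sum_{i\in\cN_j}\xi(d_i)>\Gamma^{-10}|\cN_j|$}
\STATE Draw $i\in\cN_j$ with probability proportional to $\xi(d_i)$
\STATE Round $d_i$ toward zero to an integer $t$, and send $(i,t)$
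\STATE Multiply $\hat p$ by $\exp(t\tau_ja_i)$ and normalize
\ENDWHILE
\STATE Send \textsf{stop}
\STATE Set $g_j(i)=h_{\hat p}(i)$ for $i\in\cN_j$, and $g_j(i)=\sum_{\ell:\lambda_\ell\ge\tau_j/\Gamma}Y_{j\ell}\psi_\ell(i)$ for $i\notin\cN_j$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Lemma~\ref{lm:sketch}]
Let $Z_j$ be everything that Algorithm~\ref{alg:sketch} sends at scale $j$. The messages determine $\hat p$, so $Z_{\le j}$ determines $g_j$.

In each update $|d_i|>1$, so $t$ has the sign of $d_i$ and $1\le|t|\le|d_i|\le2|t|$. By Fact~\ref{ft:mw}, the update lowers $\KL(p\|\hat p)$ by at least $td_i\tau_j^2-t^2\tau_j^2/2\ge t^2\tau_j^2/2$. Hence the loops terminate. If $T_j$ is the sum of $t^2$ over the updates at scale $j$, then always
\begin{align}
\label{eq:potential}
\sum_j\tau_j^2T_j\le2\log D.
\end{align}

\textbf{Part (a).} By the stopping rule, the pairs $(i,j)$ with $i\in\cN_j$ contribute at most $\Gamma^{-10}\sum_j|\cN_j|\le2N/\Gamma$.

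For $i\notin\cN_j$ we have $(g_j(i)-h_p(i))/\tau_j=b_{ij}+z_{ij}$, where $z_{ij}$ is a centered Gaussian of variance $v_{ij}$ and
$b_{ij}=-\tau_j^{-1}\sum_{\ell:\lambda_\ell<\tau_j/\Gamma}\lambda_\ell x_\ell\psi_\ell(i)$.
Define $b_{ij}$ by this formula for all $i$. Orthonormality and \eqref{eq:svd} give
\[
\sum_{j}\sum_{i}b_{ij}^2=N\sum_\ell x_\ell^2\sum_{j:\tau_j>\Gamma\lambda_\ell}\frac{\lambda_\ell^2}{\tau_j^2}\le\frac{2ND}{\Gamma^2}\le\frac{2N}{\Gamma}.
\]
By \eqref{eq:budget},
\[
\sum_j\sum_{i\notin\cN_j}\E z_{ij}^4=3\sum_j\sum_{i\notin\cN_j}v_{ij}^2\le3\Gamma^{-5}\cdot2\Gamma^4N=\frac{6N}{\Gamma}.
\]
It remains to note that $\xi(b+z)\le4b^2+16z^4$. This is clear if $|b|\ge|z|$. If $|b|<|z|$ and $|b+z|>1$, then $|z|>1/2$ and $(b+z)^2\le4z^2\le16z^4$.

\textbf{Part (b).} Given $p$, the variables $Y_{j\ell}$ and the transcript of discrete symbols are mutually independent. By Fact~\ref{ft:info}(ii) we may bound their information separately. We also use $\sum_{j\ge j'}\tau_j^2\le2\tau_{j'}^2$.

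Let $\theta_\ell=\lambda_\ell(\E x_\ell^2)^{1/2}$. By Cauchy--Schwarz and \eqref{eq:svd}, $\sum_\ell\theta_\ell\le\sqrt D$. By Fact~\ref{ft:info}(iii), the Gaussian messages contribute at most
\[
\sum_\ell\sum_j\tau_j^2\log\left(1+\frac{\theta_\ell^2}{\Gamma^2\tau_j^4}\right)
=\sum_{\ell:\theta_\ell>0}\frac{\theta_\ell}{\Gamma}\sum_ju_{j\ell}\log(1+u_{j\ell}^{-2}),
\qquad u_{j\ell}=\frac{\Gamma\tau_j^2}{\theta_\ell}.
\]
We have $u\log(1+u^{-2})\le\min\{1/u,4\sqrt u\}$, and $u_{j\ell}$ is a geometric sequence in $j$ with ratio $1/16$. So the inner sum is $O(1)$, and the total is $O(\sqrt D/\Gamma)=O(1)$.

For the discrete transcript we apply Fact~\ref{ft:info}(i) with the following reference law. At scale $j$, the next symbol is \textsf{stop} with probability $1/2$, and it is $(i,t)$ with probability $2^{-|t|}/(4|\cN_j|)$ for each $i\in\cN_j$ and integer $t\ne0$. If $\cN_j$ is empty, it is always \textsf{stop}. Given $p$ and the past, a symbol $(i,t)$ that is actually sent has probability at most $4t^2\Gamma^{10}/|\cN_j|$. Its log-likelihood ratio is therefore at most
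\[
\log\big(16t^22^{|t|}\Gamma^{10}\big)\le Ct^2\log\Gamma,
\]
and that of \textsf{stop} is at most $\log2$. Thus the transcript up to scale $j$ carries information at most $\sum_{j'\le j}(\log2+C\log\Gamma\cdot\E T_{j'})$. Multiply by $\tau_j^2$ and sum over $j$. By \eqref{eq:potential}, the result is $O(1+\log\Gamma\log D)=O(\log^2\Gamma)$.
\end{proof}

\subsection{Linear Increments}

Next we bound a signed sum of linear terms that are selected with partial knowledge of the signs. Information used at scale $j$ is charged at the rate $\tau_j^2$.

\begin{lemma}
\label{lm:linear}
Let $\sigma$ be uniform on $\{\pm1\}^N$, and let $p_1,\dots,p_k\in\cP$ and $Z_1,\dots,Z_J$ be jointly distributed with $\sigma$. Suppose that $Z_{\le j}$ determines a set $P_j\subseteq[N]$, disjoint from $P_1,\dots,P_{j-1}$, and two labels $c_i\ne c_i'$ in $[k]$ for every $i\in P_j$. Put $y_i=h_{p_{c_i'}}(i)-h_{p_{c_i}}(i)$. If $M,K>0$ satisfy
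\[
M\ge\E\sum_j\sum_{i\in P_j}\left(1+\frac{y_i^2}{\tau_j^2}\right),
\qquad
K\ge k\log D+\sum_j\tau_j^2\,I(\sigma;Z_{\le j}),
\]
then $\E\sum_j\sum_{i\in P_j}\sigma_iy_i\le6\sqrt{MK}$.
\end{lemma}

\begin{proof}
Fix $\eta>0$ and let $\mu_j=\eta/\tau_j^2$. An online learner keeps distributions $\hat p_1,\dots,\hat p_k$, all initially $\pi$. It visits $P_1,P_2,\dots$ in turn, each in increasing order. At $i\in P_j$ it computes
$\hat y_i=h_{\hat p_{c_i'}}(i)-h_{\hat p_{c_i}}(i)$, and lets $\bar y_i$ be the point of $[-1/\mu_j,1/\mu_j]$ nearest to $\hat y_i$. It then reads $\sigma_i$ and sets
\[
\gamma_i=\sigma_i-2\mu_j\bar y_i\in[-3,3].
\]
Finally it multiplies $\hat p_{c_i'}$ by $\exp(\eta\gamma_ia_i)$ and $\hat p_{c_i}$ by $\exp(-\eta\gamma_ia_i)$, and normalizes both.

By Fact~\ref{ft:mw}, this step lowers $\sum_c\KL(p_c\|\hat p_c)$ by at least $\eta\gamma_i(y_i-\hat y_i)-9\eta^2$. Therefore
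\begin{align}
\label{eq:regret}
\sum_j\sum_{i\in P_j}\gamma_i(y_i-\hat y_i)\le\frac{k\log D}{\eta}+9\eta\sum_j|P_j|.
\end{align}
If $\hat y_i>\bar y_i$ then $\gamma_i=\sigma_i-2<0$, and if $\hat y_i<\bar y_i$ then $\gamma_i=\sigma_i+2>0$. So $\gamma_i(\hat y_i-\bar y_i)\le0$ in all cases. The concave function $y\mapsto\sigma_iy-\mu_jy^2$ has slope $\gamma_i$ at $\bar y_i$, and hence
\begin{align}
\label{eq:concave}
\sigma_iy_i-\mu_jy_i^2
\le\sigma_i\bar y_i-\mu_j\bar y_i^2+\gamma_i(y_i-\bar y_i)
\le\sigma_i\bar y_i-\mu_j\bar y_i^2+\gamma_i(y_i-\hat y_i).
\end{align}

Let $X_j=\sum_{i\in P_j}(\sigma_i\bar y_i-\mu_j\bar y_i^2)$. The learner never looks at $p_1,\dots,p_k$, so $X_j$ is a function of $\sigma$ and $Z_{\le j}$. Fix a value of $Z_{\le j}$ and evaluate this function at fresh uniform signs. No coordinate is visited twice, so $\bar y_i$ depends only on the signs of other coordinates, visited earlier. Since $\cosh(2\mu_j\bar y_i)\le\exp(2\mu_j^2\bar y_i^2)$, successive conditioning shows that $\exp(2\mu_jX_j)$ has mean at most $1$. Under the true joint law, Fact~\ref{ft:info}(iv) now gives
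\[
\E X_j\le\frac{I(\sigma;Z_{\le j})}{2\mu_j}=\frac{\tau_j^2\,I(\sigma;Z_{\le j})}{2\eta}.
\]
Summing \eqref{eq:concave} and using \eqref{eq:regret}, we get $\E\sum_j\sum_{i\in P_j}\sigma_iy_i\le K/\eta+9\eta M$. Take $\eta=\sqrt{K/(9M)}$.
\end{proof}

\subsection{Switching Analysis}

We now break the maximum into linear increments. For each $\sigma$, choose $p_1,\dots,p_k$ attaining the supremum in $\Rad(\cF)$. This is possible because the admissible tuples form a compact set. Define
\[
\gap_i(c)=\max_{c'}h_{p_{c'}}(i)-h_{p_c}(i)\in[0,2].
\]
Then $\Rad(\cF)=\E\sum_i\sigma_i\gap_i(1)$, and $\gap_i(1)>0$ for at most $\nu N$ coordinates.

For $s\in[J]$ let $\Gamma_s=2^skD/\nu$. Run $\mathrm{Sketch}(p_c,\Gamma_s)$ with independent randomness for all $s\in[J]$ and $c\in[k]$, and call the estimates $g_j^{s,c}$. The $k$ sketches with index $s$ form \emph{family} $s$. Put
\[
\err_s(i,j)=\max_c\frac{|g_j^{s,c}(i)-h_{p_c}(i)|}{\tau_j},
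\qquad
\Err_s(i)=\sum_j\xi(\err_s(i,j)),
\]
and $\Err_0(i)=0$. Lemma~\ref{lm:sketch}(a), applied conditionally on $\sigma$, gives
\begin{align}
\label{eq:err}
\E\sum_i\Err_s(i)\le CkN/\Gamma_s\le C\nu N2^{-s}.
\end{align}
Family $s$ is \emph{accurate at $i$} if $\err_s(i,j)\le1$ for all $j$. Otherwise $\Err_s(i)>1$, so \eqref{eq:err} also bounds the expected number of coordinates where family $s$ is not accurate.

Every coordinate runs Algorithm~\ref{alg:switch}. For its random choices, let $\Pi$ consist of one uniformly random ordering of $[k]$ for each pair $(i,s)$. These orderings are independent of each other and of everything else.

\begin{algorithm}[ht]
\caption{$\mathrm{Switch}(i)$}
\label{alg:switch}
\begin{algorithmic}[1]
\STATE Hold the label $1$, and set $s\leftarrow1$
\FOR{$j=1,\dots,J$}
\STATE For $c\in[k]$, let $\widehat{\gap}(c)=\max_{c'}g_j^{s,c'}(i)-g_j^{s,c}(i)$
\IF{the label held has $\widehat{\gap}>8\tau_j$}
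\STATE $L_s\leftarrow\{c:\widehat{\gap}(c)\le4\tau_j\}$
\STATE Make the $s$-th switch: hold the first label of $L_s$ in the ordering for $(i,s)$
\STATE $s\leftarrow s+1$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

When family $s$ is consulted at scale $j$, we have $|\widehat{\gap}(c)-\gap_i(c)|\le2\,\err_s(i,j)\tau_j$ for all $c$. So the label $c$ held after that scale satisfies
\begin{align}
\label{eq:invariant}
\gap_i(c)\le(8+2\,\err_s(i,j))\,\tau_j\le C\tau_j\sqrt{1+\Err_s(i)}.
\end{align}

\begin{claim}
\label{clm:switches}
Let $n_s$ be the number of coordinates that switch at least $s$ times. Then
$\E n_s\le C\nu N\min\{1,k2^{-s/2}\}$.
\end{claim}

\begin{proof}
If $\gap_i(1)=0$ and family $1$ is accurate at $i$, then $i$ never switches. By \eqref{eq:err}, $\E n_s\le\E n_1\le C\nu N$.

Now condition on $\sigma$ and all sketches. This fixes the coordinates that switch at least once. Fix $i$, and put $L_t=\emptyset$ if $i$ makes no $t$-th switch. Suppose that families $t$ and $t+1$ are accurate at $i$. Say the $t$-th switch happens at scale $j$ and picks $c$, and the next one happens at scale $j'>j$. Then
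\[
L_t\supseteq\{c':\gap_i(c')\le2\tau_j\},\qquad
L_{t+1}\subseteq\{c':\gap_i(c')\le6\tau_{j'}\},\qquad
\gap_i(c)>6\tau_{j'}.
\]
Since $6\tau_{j'}\le2\tau_j$, it follows that
\[
L_{t+1}\subseteq\{c'\in L_t:\gap_i(c')<\gap_i(c)\}.
\]
This inclusion is trivial if there is no next switch. Given the earlier choices, $c$ is uniform in $L_t$. Hence $\E_\Pi|L_{t+1}|\le\frac12\E_\Pi|L_t|$.

Let $s_0=\lceil s/2\rceil$. If families $s_0,\dots,s$ are all accurate at $i$, then $i$ makes an $s$-th switch with probability at most $\E_\Pi|L_s|\le k2^{-(s-s_0)}$. Counting the other coordinates by \eqref{eq:err}, we obtain
\[
\E n_s\le k2^{-(s-s_0)}\,\E n_1+\sum_{t\ge s_0}C\nu N2^{-t}\le C\nu Nk2^{-s/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:max}]
If the $s$-th switch of $i$ goes from $c$ to $c'$, let
\[
y_{i,s}=h_{p_{c'}}(i)-h_{p_c}(i)=\gap_i(c)-\gap_i(c').
\]
If there is no such switch, let $y_{i,s}=0$. Then $\gap_i(1)$ equals $\sum_sy_{i,s}$ plus the gap of the final label. By \eqref{eq:invariant} and \eqref{eq:err}, the final gaps have expected sum at most $C\tau_JN$. Thus
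\begin{align}
\label{eq:telescope}
\Rad(\cF)\le\sum_{s=1}^J\E\sum_i\sigma_iy_{i,s}+C\tau_JN.
\end{align}

Fix $s$. We apply Lemma~\ref{lm:linear} to the sets $P_j$ of coordinates whose $s$-th switch occurs at scale $j$. These sets are disjoint. Let $Z_j$ consist of $\Pi$ and the scale-$j$ messages of families $1,\dots,s$. Up to its $s$-th switch a coordinate consults only these families, so $Z_{\le j}$ determines $P_j$ and the two labels of each of its members.

The sketches are independent given $\sigma$, each depends on $\sigma$ only through its own $p_c$, and $\Pi$ is independent of everything else. Let $\Lambda=\log(kD/\nu)$. By Fact~\ref{ft:info}(ii) and Lemma~\ref{lm:sketch}(b), we may take
\[
K=Cks(s+\Lambda)^2.
\]

For $i\in P_j$, the number $|y_{i,s}|$ is at most the larger of the gaps of the labels held before and after scale $j$. Scale $j$ consults family $s$. Scale $j-1$ consults family $s$ or $s-1$, and for $j=1$ the old gap is at most $2=8\tau_1$. So \eqref{eq:invariant} gives
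$y_{i,s}^2/\tau_j^2\le C(1+\Err_s(i)+\Err_{s-1}(i))$.
By \eqref{eq:err} and Claim~\ref{clm:switches}, we may take
\[
M=C\nu N\min\{1,k2^{-s/2}\}.
\]

Insert the bound $6\sqrt{MK}$ into \eqref{eq:telescope} and let $J\to\infty$:
\[
\Rad(\cF)\le C\sqrt{k\nu N}\sum_{s\ge1}\sqrt s\,(s+\Lambda)\min\{1,\sqrt k\,2^{-s/4}\}.
\]
The last factor decays geometrically beyond $s=2\log_2k$, and $\log k\le\Lambda$. So the sum is $O(\Lambda\log^{3/2}k)$.
\end{proof}

\section{Correlation Clustering}
\label{sec:cc}

Let $w_{uv}=w^+_{uv}-w^-_{uv}\in[-1,1]$ and $w_{uu}=0$. Define
\[
\val(S)=\frac1{|S|^2}\max_{\cC}\sum_{T\in\cC}\ \sum_{u,v\in T}w_{uv}\in[0,1],
\]
where $\cC$ ranges over the partitions of $S$. If $\bar w^+(S)$ is the average of $w^+$ over the pairs in $S$, then
\begin{align}
\label{eq:opt_val}
\opt(S)=\bar w^+(S)-\frac{|S|}{|S|-1}\val(S).
\end{align}

Fix $U\subseteq V$ with $|U|=N$. For $f\in\R^U$ put $(Wf)(u)=\frac1N\sum_{v\in U}w_{uv}f(v)$. Let $\cB$ be the polytope of tuples $b=(b_1,\dots,b_N)$ of nonnegative functions on $U$ with $\sum_cb_c\le1$ pointwise. We think of these as fractional clusterings. For $b\in\cB$ define
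\[
\Psi_b=\max\{0,Wb_1,\dots,Wb_N\}\in\R^U.
\]

\begin{lemma}
\label{lm:minimax}
For every $S\subseteq U$ with $|S|\ge N/2$,
\[
\val(S)-\val(U)\le3\max_{b\in\cB}(\E_S\Psi_b-\E_U\Psi_b).
\]
\end{lemma}

\begin{proof}
For a tuple $f$ of functions let $F(f)=\sum_c\E_U[f_c\cdot Wf_c]$. Given $f\in\cB$, put each vertex $u$ independently in cluster $c$ with probability $f_c(u)$, and otherwise make it a singleton. Since $w_{uu}=0$, the expected value of this partition is $F(f)$. So $F(f)\le\val(U)$.

Let $T_1,\dots,T_N$ be an optimal partition of $S$, with empty parts allowed, and set $x_c=(N/|S|)\Ind_{T_c}$. Then $F(x)=\val(S)$. For every $f\in\cB$ we have $(x+f)/3\in\cB$ and, by the symmetry of $w$,
\[
F(x)-F(f)=\sum_c\E_U[(x_c-f_c)\cdot W(x_c+f_c)].
\]
The minimax theorem therefore gives
\begin{align*}
\val(S)-\val(U)
&\le3\min_{f\in\cB}\max_{b\in\cB}\sum_c\E_U[(x_c-f_c)\cdot Wb_c]\\
&=3\max_{b\in\cB}\Big(\sum_c\E_U[x_c\cdot Wb_c]-\max_{f\in\cB}\sum_c\E_U[f_c\cdot Wb_c]\Big).
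\end{align*}
The first term in parentheses is at most $\E_S\Psi_b$, and the second equals $\E_U\Psi_b$.
\end{proof}

\begin{lemma}
\label{lm:rad_cc}
$\Rad(\{\Psi_b:b\in\cB\})\le C\sqrt N$.
\end{lemma}

\begin{proof}
We group the clusters by size. For $l\ge1$ let $I_l=\{c:2^{-l}<\E_Ub_c\le2^{1-l}\}$, so that $|I_l|\le2^l-1$. Let $\Psi_{b,l}$ be the maximum of $0$ and the functions $Wb_c$ with $c\in I_l$, and let $\cF_l=\{\Psi_{b,l}:b\in\cB\}$. Then $\Psi_b=\max_l\Psi_{b,l}$ and $0\le\Psi_{b,l}\le2^{1-l}$. Apply Fact~\ref{ft:rad} to the maximum over $l\le l_0$ and let $l_0\to\infty$. This bounds the complexity in the lemma by $\sum_l\Rad(\cF_l)$.

Take $\Omega=U\cup\{\bot\}$, with $\pi(\bot)=1/2$ and $\pi(v)=1/(2N)$ for $v\in U$. Let $a_u(v)=w_{uv}$ and $a_u(\bot)=0$. For $c\in I_l$, define a distribution by $p(v)=2^{l-1}b_c(v)/N$ on $U$, with the remaining mass on $\bot$. Then $p\le2^l\pi$ and $Wb_c=2^{1-l}h_p$. The point mass on $\bot$ is also at most $2^l\pi$, and it gives the zero vector. Use it as $p_1$ and for padding. Theorem~\ref{thm:max} with $k=D=2^l$ and $\nu=1$ yields
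\[
\Rad(\cF_l)\le C\,2^{-l/2}\,l^{5/2}\sqrt N,
\]
which is summable over $l$.
\end{proof}

We can now prove the upper bound of Theorem~\ref{thm:informal_cc}.

\begin{theorem}
\label{thm:cc}
Let $2\le q\le n$ and let $Q$ be a uniformly random $q$-subset of $V$. For every instance,
\[
\E|\opt(Q)-\opt(V)|\le C/\sqrt q .
\]
Moreover, for $0<\delta<1$, with probability at least $1-\delta$ the error is at most $C\sqrt{\log(2/\delta)/q}$.
\end{theorem}

\begin{proof}
Let $S$ be a uniformly random $m$-subset of $U$ with $m\ge|U|/2$. Lemmas~\ref{lm:minimax}, \ref{lm:sym} and \ref{lm:rad_cc} give $\E\val(S)\le\val(U)+C/\sqrt m$. By Lemma~\ref{lm:doubling}, $\E\val(Q)\le\val(V)+C/\sqrt q$. Since $\E\bar w^+(Q)=\bar w^+(V)$, Equation~\eqref{eq:opt_val} implies
\[
\opt(V)-\E\opt(Q)\le\E\val(Q)-\val(V)+\frac1{q-1}\le\frac C{\sqrt q}.
\]
Restricting an optimal partition of $V$ to $Q$ shows that $\E\opt(Q)\le\opt(V)$. Finally, exchanging one vertex of $Q$ changes $\opt(Q)$ by at most $(q-1)/\binom q2=2/q$. Both statements now follow from Fact~\ref{ft:azuma}.
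\end{proof}

To allow noisy observations, we use the fact that the cut distance controls the cost of all partitions with no dependence on their number of parts.

\begin{proposition}[\cite{liu22}, Lemma 3.1]
\label{prop:liu}
Let $G$ and $\hat G$ be instances on the same vertices. Suppose that $|\sum_{u\in S,v\in T}(w^+_{uv}-\hat w^+_{uv})|\le\beta$ for all vertex sets $S,T$, and likewise for the negative weights. Then $|\dis(\cC,G)-\dis(\cC,\hat G)|\le C\beta$ for every partition $\cC$.
\end{proposition}

\begin{corollary}
Suppose that for each pair in $Q$ we only observe an unbiased estimate of $(w^+_{uv},w^-_{uv})$ with values in $[0,1]^2$, independently across pairs. The normalized optimum of the observed instance still has expected distance $O(1/\sqrt q)$ from $\opt(V)$.
\end{corollary}

\begin{proof}
Condition on $Q$. For fixed $S,T\subseteq Q$, each sum in Proposition~\ref{prop:liu} consists of at most $q^2$ independent centered terms bounded by $2$, one for each unordered pair. There are $4^q$ choices of $(S,T)$. By Hoeffding's inequality, the smallest valid $\beta$ has mean $O(q^{3/2})$. Divide by $\binom q2$ and apply Theorem~\ref{thm:cc}.
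\end{proof}

The matching lower bounds use standard constructions and are proved in Appendix~\ref{sec:omitted}.

\begin{proposition}
\label{prop:cc_lower}
Let $\epsilon\le1/100$ and let $n$ be large enough in terms of $\epsilon$. An algorithm that estimates $\opt(V)$ within $\epsilon$, with probability at least $2/3$ on every unweighted complete graph, must inspect $\Omega(1/\epsilon^2)$ vertices. If it is non-adaptive, it must query $\Omega(1/\epsilon^4)$ pairs.
\end{proposition}

\section{Single Cluster}
\label{sec:dense}

Fix $r\ge2$ and $0<\rho\le1/2$. Let $w:V^r\to[-1,1]$ be symmetric and vanish on tuples with a repeated vertex. Write $w(T)=\sum_{\mathbf u\in T^r}w(\mathbf u)$ and
\[
\den(S)=|S|^{-r}\max\{w(T):T\subseteq S,\ |T|=\lceil\rho|S|\rceil\}.
\]

\begin{theorem}
\label{thm:dense}
Let $r/\rho\le q\le n$ and let $Q$ be a uniformly random $q$-subset of $V$. Then
\[
\E|\den(Q)-\den(V)|\le C_r\,\frac{\rho^{r-1/2}\log(1/\rho)}{\sqrt q}.
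\]
\end{theorem}

Take $w$ to be the edge indicator of a hypergraph, or its negative. Markov's inequality then gives the upper bound in Theorem~\ref{thm:informal_dense}, where $\epsilon\le\rho^r$ ensures $q\ge r/\rho$. We treat the two directions of Theorem~\ref{thm:dense} separately. Both use the observation that
\begin{align}
\label{eq:resize}
|w(T')-w(T)|\le|T'|^r-|T|^r\qquad\text{for }T\subseteq T'.
\end{align}

\begin{lemma}
\label{lm:dense_upper}
$\E\den(Q)\le\den(V)+C_r\,\rho^{r-1/2}\log(1/\rho)/\sqrt q$.
\end{lemma}

\begin{proof}
We check the hypothesis of Lemma~\ref{lm:doubling}. Let $|U|=N$ and let $S$ be a uniformly random $m$-subset of $U$, with $m\ge\max\{q,N/2\}$. Put $\rho'=\lceil\rho m\rceil/m\in[\rho,2\rho]$. For $f\in\R^U$ let
\[
F(f)=N^{-r}\sum_{\mathbf u\in U^r}w(\mathbf u)f(u_1)\cdots f(u_r),
\]
and let $\cB'$ be the set of functions $f:U\to[0,1]$ with $\E_Uf=\rho'$.

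Given $f\in\cB'$, select each vertex $u$ independently with probability $f(u)$. The selected set has expected weight $N^rF(f)$. Its expected size $\rho'N$ is within $2$ of $\lceil\rho N\rceil$. Correct its size by adding or deleting vertices. Then \eqref{eq:resize} and Fact~\ref{ft:size} give
\begin{align}
\label{eq:rounding}
F(f)\le\den(U)+C_r\,\rho^{r-1/2}/\sqrt N .
\end{align}

Let $T$ be optimal for $S$ and put $x=(N/m)\Ind_T$. Then $F(x)=\den(S)$, $\E_Ux=\rho'$ and $x\le2$. Let $\cP'$ be the set of distributions on $U^{r-1}$ whose density with respect to the uniform distribution is at most $(2/\rho)^{r-1}$. For $p\in\cP'$ put $h_p(u)=\sum_{\mathbf v}w(u,\mathbf v)p(\mathbf v)$. Replacing $x$ by $f$ one argument at a time, and using the symmetry of $w$, we get
\[
F(x)-F(f)=r(\rho')^{r-1}\,\E_U[(x-f)h_p],
\]
where $p\in\cP'$ has density $\frac1r\sum_{t=0}^{r-1}(x/\rho')^{\otimes t}\otimes(f/\rho')^{\otimes(r-1-t)}$. By the minimax theorem,
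\begin{align}
\label{eq:dense_minimax}
\den(S)-\max_{f\in\cB'}F(f)\le r(\rho')^{r-1}\max_{p\in\cP'}\Big(\E_U[xh_p]-\max_{f\in\cB'}\E_U[fh_p]\Big).
\end{align}
Let $\theta_p$ be the $\lceil\rho'N\rceil$-th largest entry of $h_p$, and let $\Phi_p=\max\{h_p,\theta_p\}-\theta_p$. This vector does not depend on $S$, and it has fewer than $\rho'N\le2\rho N$ nonzero coordinates. Some $f\in\cB'$ equals $1$ where $h_p>\theta_p$ and $0$ where $h_p<\theta_p$. For this $f$,
\[
\E_U[fh_p]=\rho'\theta_p+\E_U\Phi_p,
\qquad\text{while}\qquad
\E_U[xh_p]\le\rho'\theta_p+\E_S\Phi_p.
\]
So the expression in parentheses in \eqref{eq:dense_minimax} is at most $\E_S\Phi_p-\E_U\Phi_p$.

Take $\Omega=U^{r-1}\cup\{+,-\}$, with $a_u(\mathbf v)=w(u,\mathbf v)$ and $a_u(\pm)=\pm1$. Let $\pi$ put mass $1/4$ on each of $+$ and $-$, and spread the rest uniformly. Set $D=2(2/\rho)^{r-1}\ge4$. Then $\cP$ contains $\cP'$ and all distributions on $\{+,-\}$, and the latter give every constant vector with value in $[-1,1]$. Apply Theorem~\ref{thm:max} with $k=2$ and $\nu=2\rho$, taking $h_{p_1}\equiv\theta_p$ and $p_2=p$. It gives
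\[
\Rad(\{\Phi_p:p\in\cP'\})\le C_r\sqrt{\rho N}\log(1/\rho).
\]
Together with Lemma~\ref{lm:sym}, \eqref{eq:rounding} and \eqref{eq:dense_minimax}, this proves
$\E\den(S)\le\den(U)+C_r\,\rho^{r-1/2}\log(1/\rho)/\sqrt m$.
\end{proof}

\begin{lemma}
\label{lm:dense_lower}
$\E(\den(V)-\den(Q))_+\le C_r\,\rho^{r-1/2}/\sqrt q$.
\end{lemma}

\begin{proof}
Let $T^*$ be optimal for $V$, and put $t^*=|T^*|$, $t=\lceil\rho q\rceil$ and $X=|T^*\cap Q|$. The variable $X$ is hypergeometric, with mean within $1$ of $t$. We resize $T^*\cap Q$ to size $t$ in two ways. Adding or deleting vertices of $Q$ gives a feasible set for $\den(Q)$. Adding or deleting uniformly random vertices of $T^*$ gives a set $T'$ which, by symmetry, is a uniformly random $t$-subset of $T^*$. By \eqref{eq:resize},
\[
q^r\den(Q)\ge w(T')-2|X^r-t^r|.
\]
Fact~\ref{ft:size} bounds $\E|X^r-t^r|$ by $C_rt^{r-1/2}$. Exchanging one vertex of $T'$ changes $w(T')$ by at most $2rt^{r-1}$, so Fact~\ref{ft:azuma} gives the same bound for $\E|w(T')-\E w(T')|$.

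Let $\bar w\in[-1,1]$ be the average of $w$ over tuples of distinct vertices of $T^*$. In terms of falling factorials, $\E w(T')/q^r=\bar w\,(t)_r/q^r$ and $\den(V)=\bar w\,(t^*)_r/n^r$. Both equal $\bar w\rho^r+O_r(\rho^{r-1}/q)$. The lemma follows because $t\le2\rho q$ and $\rho q\ge1$.
\end{proof}

Theorem~\ref{thm:dense} follows from Lemmas~\ref{lm:dense_upper} and \ref{lm:dense_lower} and the identity $|z|=z+2(-z)_+$. The next proposition, proved in Appendix~\ref{sec:omitted}, completes Theorem~\ref{thm:informal_dense}.

\begin{proposition}
\label{prop:dense_lower}
Let $\epsilon\le\rho^r/(4\cdot r!)$ and let $n$ be large enough. Suppose that an algorithm distinguishes, with probability at least $2/3$, the $r$-uniform hypergraphs with an independent set of size $\lceil\rho n\rceil$ from those in which every set of that size spans more than $\epsilon n^r$ edges. Then it inspects $\Omega_r(\rho^{2r-1}/\epsilon^2)$ vertices.
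\end{proposition}

\appendix

\section{More Preliminaries}
\label{sec:more_prel}

\begin{fact}
\label{ft:rad}
For nonempty bounded $\cF,\cG\subseteq\R^N$, we have $\Rad(-\cF)=\Rad(\cF)$ and $\Rad(\cF+\cG)=\Rad(\cF)+\Rad(\cG)$. Deleting coordinates does not increase $\Rad$. Moreover,
\[
\Rad(\{\max\{f,g\}:f\in\cF,\ g\in\cG\})\le\Rad(\cF)+\Rad(\cG).
\]
\end{fact}

The two identities are immediate, and the statement on deleting coordinates is Jensen's inequality. The last bound follows from $2\max\{f,g\}=f+g+|f-g|$ and the contraction lemma \cite[Lemma 26.9]{ssbd14}.

\begin{fact}[See \cite{pw25}]
\label{ft:info}
Mutual information has the following properties.
\begin{enumerate}
\item[(i)] $I(X;Z)\le\E\,\KL(P_{Z|X}\|P_0)$ for every fixed distribution $P_0$.
\item[(ii)] If $Z_1,\dots,Z_t$ are independent given $X$, then $I(X;Z_1,\dots,Z_t)\le\sum_iI(X;Z_i)$.
\item[(iii)] If $f$ is real-valued and $\zeta$ is an independent standard Gaussian, then $I(X;f(X)+s\zeta)\le\frac12\log(1+\E f(X)^2/s^2)$.
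\item[(iv)] (Donsker--Varadhan) If $\varphi$ is bounded and $\E e^{\varphi(X,z)}\le1$ for every fixed $z$, then $\E\varphi(X,Z)\le I(X;Z)$.
\end{enumerate}
\end{fact}

\begin{fact}
\label{ft:mw}
Let $a:\Omega\to[-1,1]$ and $\alpha\in\R$. Let $\hat p$ have full support, and let $\hat p'$ be proportional to $\hat p\,e^{\alpha a}$. For every distribution $p$,
\[
\KL(p\|\hat p)-\KL(p\|\hat p')\ge\alpha(\E_pa-\E_{\hat p}a)-\alpha^2/2.
\]
\end{fact}

Indeed, the left side equals $\alpha\E_pa-\log\E_{\hat p}e^{\alpha a}$, and Hoeffding's lemma applies.

\begin{fact}
\label{ft:azuma}
Let $T$ be a uniformly random $t$-subset of a finite set. Suppose that exchanging one element changes $\varphi(T)$ by at most $\beta$. Then $\E|\varphi(T)-\E\varphi(T)|\le\beta\sqrt t$ and
\[
\Pr[|\varphi(T)-\E\varphi(T)|>z]\le2\exp(-z^2/(2t\beta^2)).
\]
\end{fact}

To see this, reveal the elements one at a time. Two values of the next element can be coupled by a transposition, so that the final sets differ by at most one exchange. The Doob martingale thus has increments bounded by $\beta$. Orthogonality of the increments gives the first bound, and Azuma's inequality gives the second.

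\begin{fact}
\label{ft:size}
Let $t\ge1$, and let $X$ be hypergeometric or a sum of independent Bernoulli variables, with $|\E X-t|\le2$. Then $\E|X^r-t^r|\le C_rt^{r-1/2}$.
\end{fact}

Chernoff bounds, which also hold without replacement \cite{hoeffding63}, give $\E|X-t|^j\le C_rt^{j/2}$ for $1\le j\le r$. The fact follows by expanding $(t+(X-t))^r$.

\section{Omitted Proofs}
\label{sec:omitted}

An algorithm that inspects $q$ vertices may choose them adaptively, and it sees the instance that they induce. Both vertex lower bounds hide a set of unknown size.

\begin{lemma}
\label{lm:hidden}
Fix distinct $\alpha,\alpha'\in(0,1)$. Let $A$ be a uniformly random subset of $V$ of size either $\lceil\alpha n\rceil$ or $\lceil\alpha'n\rceil$. For large $n$, deciding which with probability at least $2/3$ requires $\Omega(\alpha(1-\alpha)/(\alpha-\alpha')^2)$ membership queries to $A$.
\end{lemma}

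\begin{proof}
However $q$ distinct vertices are chosen, the answers are draws without replacement. As $n\to\infty$ they converge in total variation to independent Bernoulli variables with mean $\alpha$ or $\alpha'$. The divergence of the second product law from the first is at most $q(\alpha-\alpha')^2/(\alpha(1-\alpha))$. Pinsker's inequality finishes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cc_lower}}

\begin{proof}
Given $A$ of size $\lceil\alpha n\rceil$, make the pairs between $A$ and $V\setminus A$ positive and all other pairs negative. A cluster with $a$ vertices in $A$ and $b$ outside has $\sum_{u,v}w_{uv}=a+b-(a-b)^2\le a+b$. So $\val(V)\le1/n$, and \eqref{eq:opt_val} gives $\opt(V)=2\alpha(1-\alpha)+O(1/n)$. For $\alpha=1/4$ and $\alpha'=1/4+4\epsilon$, the optima differ by more than $3\epsilon$ when $n$ is large. An induced instance is determined by which of its vertices lie in $A$. Lemma~\ref{lm:hidden} gives the first bound.

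The second bound is the analogue of the Max-Cut bound in \cite{he26}. Under the null distribution, the edge signs are independent and uniform. Hoeffding's inequality and a union bound over at most $n^n$ partitions give $\opt(V)=1/2-o(1)$ with probability $1-o(1)$. Under the planted distribution, draw a uniform $x\in\{\pm1\}^V$ and give each pair an independent sign with mean $\gamma x_ux_v$, where $\gamma=5\epsilon$. Then $\opt(V)\le(1-\gamma)/2+o(1)$ with probability $1-o(1)$. So the algorithm distinguishes the two distributions with constant advantage.

Fix a set $H$ of $M$ queried pairs. Let $z\in\{\pm1\}^V$ be uniform and put $X=\sum_{uv\in H}z_uz_v$. The $\chi^2$ divergence of the planted answers from the null answers satisfies
\[
1+\chi^2=\E\prod_{uv\in H}(1+\gamma^2z_uz_v)\le\E e^{\gamma^2X}.
\]
We have $\E X=0$ and $\E X^2=M$. Hypercontractivity \cite[Theorem 9.21]{od14} gives $\|X\|_t\le t\sqrt M$ for $t\ge2$. Hence $\chi^2\le\sum_{t\ge2}(e\gamma^2\sqrt M)^t$. This holds for every $H$, so a constant advantage requires $M=\Omega(\gamma^{-4})$, even if $H$ is chosen at random.
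\end{proof}

\subsection{Proof of Proposition~\ref{prop:dense_lower}}

\begin{proof}
Given $A$, let the edges be all $r$-sets not contained in $A$. If $|A|=\lceil\rho n\rceil$, then $A$ is an independent set of the required size. Now let $\delta=2\cdot r!\,\epsilon/\rho^r\le1/2$ and $|A|=\lceil(1-\delta)\rho n\rceil$. Every set of $\lceil\rho n\rceil$ vertices then spans at least
\[
\binom{\lceil\rho n\rceil}{r}-\binom{|A|}{r}\ge\left(\frac{\delta\rho^r}{r!}-o(1)\right)n^r>\epsilon n^r
\]
edges. By Lemma~\ref{lm:hidden}, telling the two cases apart takes $\Omega(1/(\rho\delta^2))=\Omega_r(\rho^{2r-1}/\epsilon^2)$ vertices.
\end{proof}

\end{document}
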